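# The Minimax Sample Complexity of Feature-Based Two-Player Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discounted zero-sum stochastic games whose transitions are linear in $K$ known features and can be sampled at any state-action pair. Let $H=1/(1-\gamma)$, let $L$ be the regularity constant of the features, and let $A$ bound the number of actions at a state. We give a Q-learning algorithm that, for every $\epsilon\le\sqrt H$, finds an $\epsilon$-optimal stationary strategy from

$$\tilde O\left(\frac{KH^3}{\epsilon^2}\min\Big\{\log A,\ 1+(L^2-1)H,\ K\Big\}+\frac{KH^2}{\epsilon^2}\min\{L^2,K\}\right)$$

samples, for any number of states. We also prove a lower bound that matches this expression in $K,L,A,H$ and $\epsilon$, up to logarithmic factors. When $A$ is polynomial in $K$ and $H$, the result improves both the $\tilde O(KL^2H^4/\epsilon^2)$ bound of Jia, Yang and Wang and the $\tilde O(K^2H^3/\epsilon^2)$ bound known for a single player.

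## 1 Introduction

In a two-player turn-based stochastic game (2-TBSG), one player maximizes a discounted reward, the other minimizes it, and each state belongs to one of them. If the transition model is linear in $K$ features, an approximate equilibrium can be learned from a number of samples that does not depend on the number of states. Jia, Yang and Wang (2019) proved that $\tilde O(KL^2H^4/\epsilon^2)$ samples suffice. Here $L$ bounds the $\ell_1$ norm of the coefficients that express any feature vector through $K$ representative ones. The lower bound they compared with is $\Omega(KH^3/\epsilon^2)$.

Later work reached the factor $H^3$ in two ways, each at a price:

- One can assume $L=1$, so that all features are convex combinations of $K$ "anchors". Then $\tilde O(KH^3/\epsilon^2)$ samples suffice (Cui and Yang, 2020).
- One can pay a second factor of $K$. For Markov decision processes (MDPs) and $\epsilon\le 1/H$, this gives $\tilde O(K^2H^3/\epsilon^2)$ (Kitamura et al., 2023).

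We determine when these prices must be paid. Define

$$D=\min\{\log_2A,\ 1+(L^2-1)H,\ K\},\qquad D_0=\min\{L^2,K\}.\tag{1}$$

Theorems 1 and 2 show that the minimax sample complexity is

$$\tilde\Theta\left(\frac{K(DH^3+D_0H^2)}{\epsilon^2}\right)\qquad\text{for }\epsilon\le\min\{\sqrt H,\ H/1024\}.$$

Up to logarithms, this never exceeds any of the three earlier upper bounds. It has the following consequences.

**Moderate action sets.** Suppose $A$ is polynomial in $K$ and $H$. The rate is then $\tilde\Theta(K(H^3+D_0H^2)/\epsilon^2)$. Up to logarithms, this saves a factor of at least $\min\{L^2H,H^2\}$ over Jia et al., and at least $\min\{K,H\}$ over $K^2H^3/\epsilon^2$. If $D_0\le H$, the anchor rate is attained without anchors.

**One initial state.** For a prescribed initial state, the term $KD_0H^2/\epsilon^2$ can be replaced by one of order $1/\epsilon$ (Theorem 3). The leading term is then at most $\tilde O(KH^3\log A/\epsilon^2)$ for every $L$.

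**Very large action sets.** If $L\ge2$ and both $K$ and $\log_2A$ are at least $L^2H$, then $\Omega(KL^2H^4/\epsilon^2)$ samples are necessary. So no bound $\tilde O(KL^2H^3/\epsilon^2)$ holds for all action sets.

The upper bounds also cover simultaneous moves.

Section 2 discusses earlier work and Section 3 states the model. Section 4 builds an estimator, Section 5 the algorithm, and Section 6 gives the theorems. Complete proofs are in the appendices.

## 2 Related Works

Stochastic games go back to Shapley (1953). For tabular MDPs with a sampling oracle, the rate $H^3/\epsilon^2$ per state-action pair was developed by Azar et al. (2013) and Sidford et al. (2018). Zurek and Chen (2026) give sharp logarithmic factors for nonadaptive sampling. Tabular turn-based games are treated by Sidford et al. (2020) and Cui and Yang (2021).

With features, Yang and Wang (2019), Cui and Yang (2020) and Wang et al. (2021) obtain $\tilde O(KH^3/\epsilon^2)$ under the anchor condition. Without anchors, the closest results are those of Jia et al. (2019) and Kitamura et al. (2023) quoted above. The latter matches the $\Omega(K^2H^3/\epsilon^2)$ lower bound of Weisz et al. (2022), which does not restrict $A$ or $L$.

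We use several existing techniques:

- Monotone variance-reduced iteration is from Sidford et al. (2018). Treating the second player through a flipped game is from Jia et al. (2019).
- Truncated steps with recursively estimated increments are from Jin et al. (2024).
- Variance-weighted designs are from Kitamura et al. (2023). Growing a core set from visited states is from Yin et al. (2022) and Weisz et al. (2022).
- Volumetric spanners are due to Hazan et al. (2013). We use the exchange argument found in Bhaskara et al. (2023).
- Replacing a factor $K$ by $\log A$ is classical for linear bandits (Lattimore and Szepesvári, 2020). Domination of low-rank transitions by a fixed distribution appears in Chen and Jiang (2019).

The bandit argument, applied directly to a game, requires a union bound over all states. Our upper bound avoids it by letting the estimates, including the variance estimates that choose the design, fail on an unknown set of states. The strategy is repaired there afterwards. Our lower bound uses a hypercube of actions, as in Weisz et al. (2022), and adds noisy representative pairs that produce the dependence on $L$.

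## 3 Preliminaries

**Basics of stochastic games.** The state set $\mathcal S$ is finite and of arbitrary size. At state $s$ the players have finite action sets $\mathcal A^1_s$ and $\mathcal A^2_s$. Put $\mathcal Z_s=\{s\}\times\mathcal A^1_s\times\mathcal A^2_s$ and $\mathcal Z=\bigcup_s\mathcal Z_s$. We call the elements of $\mathcal Z$ *pairs*, each being a state and a joint action. We assume $|\mathcal Z_s|\le A$, where $A\ge2$.

A pair $z$ gives a known reward $r(z)\in[0,1]$ and a next state with unknown law $P_z$. One sample is an independent draw from $P_z$ at a pair chosen by the learner. In a 2-TBSG, one of the two action sets at each state is a singleton.

For a stationary strategy $\pi$ of player 1 and a function $Q:\mathcal Z\to\mathbb R$, write

$$Q(s,\pi)=\min_{a^2}\sum_{a^1}\pi(a^1|s)\,Q(s,a^1,a^2),\qquad \operatorname{val}Q(s)=\max_\pi Q(s,\pi).$$

Both operations are monotone in $Q$ and commute with adding constants. A maximizer is called *greedy*. In a 2-TBSG we take it to be deterministic.

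Let $\mathcal T_\pi V(s)=(r+\gamma PV)(s,\pi)$. Its fixed point $V^{\pi,\dagger}$ is the value of $\pi$ against a best response. Define $V^{\dagger,\pi_2}$ symmetrically for player 2. The equilibrium value satisfies $v^*=\operatorname{val}Q^*$, where $Q^*=r+\gamma Pv^*$, and $0\le V^{\pi,\dagger}\le v^*\le H$.

**Definition 1.** A strategy $(\pi_1,\pi_2)$ is *$\epsilon$-optimal at $s$* if $V^{\pi_1,\dagger}(s)\ge v^*(s)-\epsilon$ and $V^{\dagger,\pi_2}(s)\le v^*(s)+\epsilon$. It is *$\epsilon$-optimal* if this holds at every state.

**Features and transition model.** The learner knows a map $\phi:\mathcal Z\to\mathbb R^K$ with the following properties.

**Assumption 1.** There are functions $\psi_k:\mathcal S\to\mathbb R$ with $P_z=\sum_k\phi_k(z)\psi_k$ for all $z$. There is a known set $\mathcal K$ of $K$ pairs whose feature matrix $\Phi_{\mathcal K}$ is invertible and satisfies $\|\phi(z)^T\Phi_{\mathcal K}^{-1}\|_1\le L$ for all $z$.

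Necessarily $L\ge1$. The conditions $\|\phi(z)\|_1\le1$ and $\|\Phi_{\mathcal K}^{-1}\|_\infty\le L$ of Jia et al. imply the norm bound above. We do not require nonnegative features.

**Notations.** We write $\sigma_z^2(V)=P_zV^2-(P_zV)^2$, and $\Pi_{[a,b]}$ for projection onto $[a,b]$. The notation $\tilde O$ hides only powers of $\log(2KH/(\epsilon\delta))$. For $0<\epsilon\le\sqrt H$ and a large absolute constant $C$, set

$$\iota=C\log\frac{2KH}{\epsilon\delta},\qquad \Lambda=\min\{L,\sqrt{2K}\},\qquad \kappa=2+2\log_2(5KH),\qquad J=\kappa K,$$

$$\epsilon_0=\frac{\epsilon}{13},\qquad \eta=\frac{\epsilon_0}{32H^2},\qquad \alpha=\frac{\epsilon_0}{128H^{3/2}},\qquad I=\Big\lceil\log_2\frac H{\epsilon_0}\Big\rceil,\qquad T=\lceil2H\rceil.$$

The batch sizes, each rounded up, are

$$n_0=\frac{4I\Lambda\iota}{\eta},\quad n_1=36\kappa DH^2\iota,\quad n_2=64^2\kappa DT\iota,\quad n_3=\frac{9\kappa D\iota}{\alpha^2},\quad n_4=\frac{\Lambda^2H^2\iota}{\epsilon_0^2}.$$

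## 4 A Basic Estimator

### 4.1 Algorithm and Parametrization

We first fix a *base list* $\mathcal B$ of at most $2K$ pairs, with coefficients such that

$$\phi(z)=\sum_{z_i\in\mathcal B}\lambda_i(z)\phi(z_i),\qquad \|\lambda(z)\|_1\le\Lambda\qquad\text{for all }z.\tag{2}$$

If $L^2\le2K$, take $\mathcal B=\mathcal K$. Otherwise use the spanner of Appendix A.1, which needs no samples. By (2), every $Y\subseteq\mathcal S$ satisfies

$$\max_zP_z(Y)\le\Lambda\max_{z_i\in\mathcal B}P_{z_i}(Y).\tag{3}$$

So a set that is rarely entered from the base list is rarely entered from anywhere.

A *design* $\mathcal C$ consists of a list $z_1,\dots,z_j$ extending $\mathcal B$ and a weight function $f:\mathcal Z\to(0,\infty)$. For $c\in\mathbb R^j$, write $cf=(c_if(z_i))_i$. Define the norm

$$\|y\|_\star=\begin{cases}\sqrt D\,\|y\|_2&\text{if }D=\log_2A,\\ \|y\|_1&\text{otherwise.}\end{cases}$$

Let $c(z)$ minimize $\|cf\|_\star$ subject to $\sum_ic_i\phi(z_i)=\phi(z)$. The minimum is the *width* $\omega_{\mathcal C}(z)$. To estimate $Pg$, draw $n$ fresh states $s_{il}\sim P_{z_i}$ for each $i$ and set

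$$\hat P[\mathcal C,n]g\,(z)=\sum_ic_i(z)\,\frac1n\sum_{l=1}^ng(s_{il}).$$

This estimate is unbiased, because $P_z=\sum_ic_i(z)P_{z_i}$.

Let $G=\sum_i\phi(z_i)\phi(z_i)^T/f(z_i)^2$. By least squares,

$$\min\Big\{\|cf\|_2^2:\ \sum_ic_i\phi(z_i)=\phi(z)\Big\}=\phi(z)^TG^{-1}\phi(z).\tag{4}$$

A pair $z$ is *uncovered* if $\phi(z)^TG^{-1}\phi(z)>f(z)^2$. A state is uncovered if one of its pairs is.

> **Algorithm 1: Cover($f$)**
>
> 1. Start from the list $\mathcal B$ with weights $f$.
> 2. For each $z_i\in\mathcal B$ in turn, draw batches of $n_0$ states from $P_{z_i}$.
>    - If a batch contains an uncovered state, append one uncovered pair of that state to the list and draw another batch.
>    - Otherwise, move to the next base pair.
> 3. Return the design.

### 4.2 Analysis of the Estimator

The next two lemmas are proved in Appendix A.

**Lemma 1.** Suppose $\max f^2\le2H\min f^2$. Then Algorithm 1 returns at most $J$ pairs and uses at most $Jn_0$ samples. With probability at least $1-Je^{-\iota}$, its final set $Y$ of uncovered states satisfies $\max_zP_z(Y)\le\eta/(4I)$.

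**Lemma 2.** Fix a design $\mathcal C$ with at most $J$ pairs and a state $s$. Put $\delta_0=4Je^{-\iota}$. Each bound below holds, for all $z\in\mathcal Z_s$ simultaneously, with probability at least $1-\delta_0$.

(a) Let $g:\mathcal S\to[0,H]$ be fixed. If $f(z_i)^2\ge\sigma_{z_i}^2(g)+H$ for all $i$ and $n\ge DH\iota$, then
$$\big|\hat P[\mathcal C,n]g\,(z)-P_zg\big|\le3\,\omega_{\mathcal C}(z)\sqrt{\iota/n}.$$

(b) Let $f\equiv1$. If $g_1,\dots,g_t:\mathcal S\to[0,\tau]$ are each determined before their own samples are drawn, then
$$\Big|\sum_{h=1}^t\big(\hat P[\mathcal C,n]g_h(z)-P_zg_h\big)\Big|\le\tau\,\omega_{\mathcal C}(z)\sqrt{t\iota/n}.$$

## 5 Variance-Weighted Q-Learning for Two-Player Stochastic Games

The algorithm runs in $I$ epochs. Each epoch halves the error $u$ of a value estimate, except on a set of states that is rarely entered.

### 5.1 Choosing the Weights

Let $\mathcal C_0=\mathrm{Cover}(1)$ be a design with unit weights, and let $V_0$ be the value estimate at the start of an epoch. Compute

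$$m_1=\Pi_{[0,H]}\hat P[\mathcal C_0,n_1]V_0,\qquad m_2=\hat P[\mathcal C_0,n_1]V_0^2,$$

$$f^2=H+\Pi_{[0,H^2]}\Big(m_2-m_1^2+3H^2\omega_{\mathcal C_0}\sqrt{\iota/n_1}\Big).\tag{5}$$

Then $H\le f^2\le2H^2$, so Lemma 1 applies.

These weights may underestimate the variance at some states. A design optimized over all of $\mathcal Z$ could favor exactly those states. Algorithm 1 adds pairs only at freshly sampled states, where the weights are valid with high probability.

### 5.2 Monotonicity and Variance Reduction

Each epoch estimates $PV_0$ once, using the weighted design. It then raises the value by at most $u/H$ per step and estimates only the increments. A confidence term is subtracted before each update. This preserves $V\le\mathcal T_\pi V$ wherever the estimates are accurate.

### 5.3 Repairing the First Move

Play may start at a state where an estimate failed. Such states are rarely entered later, so accuracy $O(\epsilon)$ for that one move is enough. A final estimate of this accuracy, valid at all pairs, detects and replaces poor moves. It accounts for the term $KD_0H^2/\epsilon^2$.

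### 5.4 Putting Together

> **Algorithm 2: One-sided learning**
>
> 1. Set $\mathcal C_0=\mathrm{Cover}(1)$ and $V=0$. Let $\pi$ be any deterministic strategy of player 1.
> 2. For $i=0,\dots,I-1$:
>    - Set $u=2^{-i}H$, $\tau=u/H$ and $V_0=V$.
>    - Compute $f$ by (5), and set $\mathcal C=\mathrm{Cover}(f)$.
>    - Set $q_0=\hat P[\mathcal C,n_3]V_0$ and $b=3\omega_{\mathcal C}\sqrt{\iota/n_3}+\tau/64$.
>    - For $t=0,\dots,T-1$:
>      - $Q_t=r+\gamma(q_t-b)$.
>      - $V_{t+1}=\max\{V_t,\ \min\{V_t+\tau,\ \operatorname{val}Q_t,\ H\}\}$.
>      - Wherever $V_{t+1}(s)>V_t(s)$, make $\pi(\cdot|s)$ greedy for $Q_t$.
>      - $q_{t+1}=q_t+\hat P[\mathcal C_0,n_2](V_{t+1}-V_t)$.
>    - Set $V=V_T$.
> 3. For each $z_i\in\mathcal B$, let $\bar V_i$ be the average of $V$ over $n_4$ fresh samples from $P_{z_i}$. Set $\tilde Q(z)=r(z)+\gamma\sum_i\lambda_i(z)\bar V_i$.
> 4. Wherever $\tilde Q(s,\pi)<\operatorname{val}\tilde Q(s)-5\epsilon_0$, make $\pi(\cdot|s)$ greedy for $\tilde Q$. Return $\pi$.

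> **Algorithm 3: Two-sided learning**
>
> 1. Obtain $\pi_1$ from Algorithm 2.
> 2. Obtain $\pi_2$ from Algorithm 2 applied to the game with reward $1-r$ and the players exchanged.
> 3. Return $(\pi_1,\pi_2)$.

Only the designs and sample averages are stored, which takes $\tilde O(K^2+KH)$ numbers. The value and strategy at a state are recovered by replaying the updates at that state. Given the base list, the running time is therefore polynomial in $K,H,A,1/\epsilon$ and $\log(1/\delta)$, and independent of $|\mathcal S|$. When $L^2>2K$, finding the base list is a separate computation on the whole feature map.

## 6 Sample Complexity of Algorithms 2–3

**Theorem 1 (Upper bound).** Let Assumption 1 hold, $0<\epsilon\le\sqrt H$ and $0<\delta<1$. With probability at least $1-\delta$, Algorithm 3 returns an $\epsilon$-optimal stationary strategy. For a 2-TBSG the strategy is deterministic. With $D$ and $D_0$ as in (1), the number of samples is

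$$\tilde O\left(\frac{KDH^3+KD_0H^2}{\epsilon^2}\right).$$

*Proof sketch.* By Lemma 2, the estimates are unlikely to fail at any fixed state. Markov's inequality and (3) then show that every transition enters the set of failures with probability at most $\eta$. Outside that set, the confidence term is at most a multiple of $u(\sigma_z^2(v^*)+H)/H^2$. A quadratic perturbation of $v^*$ absorbs a penalty of this size, so each epoch halves the error. Step 4 extends the guarantee to the remaining states. Appendix B gives the full proof.

**Theorem 2 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $K\ge5$, $L\ge1$, $A\ge2$, $\gamma\ge1/2$ and $0<\epsilon\le H/1024$. Suppose an algorithm uses at most $N$ adaptively chosen samples and returns an $\epsilon$-optimal stationary strategy with probability at least $9/10$ on every game with these parameters. Then

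$$N\ge c\,\frac{KDH^3+KD_0H^2}{\epsilon^2}.$$

This holds already for MDPs with $\phi\ge0$, $\|\phi(z)\|_1=1$ and $\|\Phi_{\mathcal K}^{-1}\|_\infty\le L$. The bound $N\ge cKDH^3/\epsilon^2$ holds even if optimality is required at only one given state.

**Theorem 3 (One initial state).** Under the hypotheses of Theorem 1, let a state $s_0$ be given. A variant of Algorithm 3 returns a strategy that is $\epsilon$-optimal at $s_0$ with probability at least $1-\delta$. Its number of samples is

$$\tilde O\left(\frac{KDH^3}{\epsilon^2}+\frac{K\sqrt{D_0}\,H^2}{\epsilon}\right).$$

Theorems 2 and 3 are proved in Appendices C and D.

## 7 Conclusion

We have determined the sample complexity of feature-based zero-sum games jointly in $K,L,A,H$ and $\epsilon$, up to logarithmic factors. Without anchors, the leading term grows by the factor $D\le\log_2A$, and a further term pays for choosing the first move correctly at every state. The exact logarithmic factors and the range $\epsilon>\sqrt H$ are not settled here.

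## Appendix A. Proofs for Section 4

### A.1 Construction of the Base List

Suppose $L^2>2K$. Choose $2K$ feature vectors $y_i=\phi(z_i)$, with repetition allowed, to maximize the determinant of $G=\sum_iy_iy_i^T$. The maximum is positive by Assumption 1.

For $y=\phi(z)$, put $t=y^TG^{-1}y$, $t_i=y_i^TG^{-1}y_i$ and $\lambda_i=y^TG^{-1}y_i$. Then

$$\sum_i\lambda_iy_i=y,\qquad\sum_i\lambda_i^2=t,\qquad\sum_it_i=K.$$

Replacing $y_i$ by $y$ multiplies the determinant by $(1+t)(1-t_i)+\lambda_i^2$, so this quantity is at most $1$. Summing over $i$ gives $K(1+t)+t\le2K$. Hence $t\le1$ and $\|\lambda\|_1\le\sqrt{2K}$, which proves (2).

### A.2 Proof of Lemma 1

Let $G_0$ be the initial matrix. By (2) and (4), every vector $x=\phi(z)/f(z)$ satisfies $x^TG_0^{-1}x\le2H\Lambda^2\le4KH$. Each addition at least doubles $\det G$. After $yK$ additions, therefore,

$$2^{yK}\le\det(G_0^{-1}G)\le\big(\operatorname{tr}(G_0^{-1}G)/K\big)^K\le(1+4KHy)^K.$$

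If $y\ge4$, then $y\le2^{y/2}$, and the display gives $2^{y/2}\le5KH$. Thus $y\le2\log_2(5KH)$ in all cases, and the list has at most $J$ pairs. Each batch either adds a pair or finishes a base pair, so there are at most $J$ batches.

Condition on the past before a batch from $P_{z_i}$. If the current uncovered set has $P_{z_i}$-mass above $\iota/n_0$, the batch misses it with probability at most $e^{-\iota}$. The uncovered set only shrinks as pairs are added. So with probability at least $1-Je^{-\iota}$, every base pair has $P_{z_i}(Y)\le\iota/n_0\le\eta/(4I\Lambda)$. Now apply (3). ∎

### A.3 Proof of Lemma 2

Let $\xi_i$ be the error of the sample average at $z_i$, summed over $h$ in case (b). The error at $z$ is $c(z)^T\xi$. Fix a vector $c$ and a number $0<x\le D\iota$.

In case (a), $c^T\xi$ is a sum of independent centered variables with total variance at most $\|cf\|_2^2/n$. Each is bounded by $H\|c\|_\infty/n\le\sqrt H\|cf\|_2/n$. Bernstein's inequality and $n\ge Hx$ give, with probability at least $1-2e^{-x}$,

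$$|c^T\xi|\le\|cf\|_2\Big(\sqrt{2x/n}+\frac{2\sqrt H\,x}{3n}\Big)\le3\|cf\|_2\sqrt{x/n}.$$

In case (b), $c^T\xi$ is a sum of martingale differences whose squared ranges add up to at most $t\tau^2\|c\|_2^2/n$. The Azuma–Hoeffding inequality gives $|c^T\xi|\le\tau\|c\|_2\sqrt{tx/n}$ with the same probability.

If $D=\log_2A$, apply these bounds with $x=D\iota$ to the vectors $c(z)$ for $z\in\mathcal Z_s$. The failure probability is at most $2Ae^{-D\iota}=2(2e^{-\iota})^D\le4e^{-\iota}$.

Otherwise, apply them with $x=\iota$ to the coordinate vectors and use the triangle inequality. The failure probability is at most $2Je^{-\iota}$. ∎

## Appendix B. Proof of Theorem 1

Sections B.1–B.4 concern one run of Algorithm 2.

### B.1 Analysis of the Confidence Bounds

**Lemma 3.** With probability at least $1-\delta/4$, there is a set $E\subseteq\mathcal S$ with the following properties.

1. $P_z(E)\le\eta$ for every $z\in\mathcal Z$.
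2. In every epoch, for all $s\notin E$, $z\in\mathcal Z_s$ and $t<T$,
$$|q_t(z)-P_zV_t|\le b(z)\le\alpha\sqrt{\sigma_z^2(V_0)+3H}+\tau/64.\tag{6}$$
3. In Step 3, $\|\tilde Q-r-\gamma PV\|_\infty\le\epsilon_0$.

*Proof.* By construction, $0\le V_t\le H$ and $0\le V_{t+1}-V_t\le\tau$ at every state, whether or not the estimates are accurate.

*Validity of the weights.* Condition on the past at the start of an epoch. Let $F'$ be the set of states at which either moment estimate violates Lemma 2(b), used with $t=1$ and with range $H$ or $H^2$. Each fixed state lies in $F'$ with probability at most $2\delta_0$.

For $s\notin F'$ and $z\in\mathcal Z_s$, the quantity $m_2(z)-m_1(z)^2$ is within $3H^2\omega_{\mathcal C_0}(z)\sqrt{\iota/n_1}$ of $\sigma_z^2(V_0)$. By (5) and the choice of $n_1$,

$$f(z)^2\ge\sigma_z^2(V_0)+H,\qquad\text{and}\qquad f(z)^2\le\sigma_z^2(V_0)+2H\ \text{ if }\ \omega_{\mathcal C_0}(z)^2\le\kappa D.\tag{7}$$

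Call the epoch *regular* if no pair of $\mathcal C$ has its state in $F'$. We may realize the samples of $\mathrm{Cover}(f)$ by drawing in advance a stack of $\lfloor J\rfloor n_0$ states for each base pair, independently of the moment samples. Every state of $\mathcal C$ is a base state or lies on a stack. This collection has at most $4KJn_0$ states and is independent of $F'$. So the epoch is irregular with probability at most $8KJn_0\delta_0$.

Regularity is determined before the samples for $q_0$ are drawn. By (7), Lemma 2(a) therefore applies to $q_0$ in a regular epoch.

*The exceptional set.* Let $F$ be the union, over all epochs, of:

- the set $F'$;
- the states at which the sum of the first $t$ increment estimates violates Lemma 2(b), for some $t<T$;
- if the epoch is regular, the states at which $q_0$ violates Lemma 2(a).

For every fixed $s$,

$$\Pr(s\in F)\le I(T+3)\delta_0.\tag{8}$$

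Hence $\mathbb E\sum_{z_i\in\mathcal B}P_{z_i}(F)\le2KI(T+3)\delta_0$. By Markov's inequality and (3), $\max_zP_z(F)\le\eta/2$ except with probability $4\Lambda KI(T+3)\delta_0/\eta$.

Let $E$ be the union of $F$ and the uncovered sets of all $I+1\le2I$ designs. Property 1 holds if, in addition, the conclusion of Lemma 1 holds for each design. Property 3 follows from (2) and Hoeffding's inequality, except with probability $4Ke^{-\iota}$.

All these failure probabilities, including those of irregular epochs, sum to at most $\iota e^{-\iota}$ times a fixed polynomial in $KH/\epsilon$. Here we used $\Lambda\le\sqrt{2K}$ and $H\le(H/\epsilon)^2$. For large $C$ the sum is at most $\delta/4$. Assume from now on that none of these failures occurs.

*The widths.* We claim that for $s\notin E$ and $z\in\mathcal Z_s$,

$$\omega_{\mathcal C_0}(z)^2\le\kappa D,\qquad\omega_{\mathcal C}(z)^2\le\kappa D\big(\sigma_z^2(V_0)+3H\big).\tag{9}$$

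Suppose first that $D=\log_2A$ or $D=K$. Then $\|y\|_\star^2\le\kappa D\|y\|_2^2$ in dimension at most $J$. Since $s$ is covered by both designs, (4) gives $\omega_{\mathcal C_0}(z)^2\le\kappa D$ and $\omega_{\mathcal C}(z)^2\le\kappa Df(z)^2$. Now (7) gives (9).

Otherwise $D=1+(L^2-1)H<K$, and the norm is $\ell_1$. In this case $L^2\le D$, $L(L-1)H\le D$ and $\mathcal B=\mathcal K$. The coefficients $\lambda=\lambda(z)$ show that $\omega_{\mathcal C_0}^2\le L^2\le D$ at every pair.

Since $P_z=\sum_i\lambda_iP_{z_i}$, we have $\sum_i\lambda_i=1$. With $h=(V_0-P_zV_0)^2\le H^2$,

$$\sum_i|\lambda_i|\sigma_{z_i}^2(V_0)\le\sum_i|\lambda_i|P_{z_i}h=P_zh+\sum_i(|\lambda_i|-\lambda_i)P_{z_i}h\le\sigma_z^2(V_0)+(L-1)H^2.$$

By regularity, (7) holds at the base pairs. The Cauchy–Schwarz inequality then gives

$$\omega_{\mathcal C}(z)^2\le L\sum_i|\lambda_i|f(z_i)^2\le L\sigma_z^2(V_0)+L(L-1)H^2+2L^2H\le D\big(\sigma_z^2(V_0)+3H\big).$$

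This proves (9).

Outside $E$, the accumulated increment error is therefore at most $\tau\sqrt{\kappa DT\iota/n_2}\le\tau/64$. The error of $q_0$ is at most $3\omega_{\mathcal C}(z)\sqrt{\iota/n_3}\le\alpha\sqrt{\sigma_z^2(V_0)+3H}$. Together these give (6). ∎

Sections B.2–B.4 are deterministic and assume the event of Lemma 3.

### B.2 Preserving the Monotonicity

**Lemma 4.** Throughout Step 2, $V\le\mathcal T_\pi V$ outside $E$. Moreover, if any strategy $\pi$ and any $V:\mathcal S\to[0,H]$ satisfy this inequality outside $E$, then

$$V\le V^{\pi,\dagger}+\eta H^2\le v^*+\eta H^2\qquad\text{outside }E.\tag{10}$$

*Proof.* The inequality holds for $V=0$. Consider an update at $s\notin E$. If the value at $s$ is unchanged, so is the strategy there, and the inequality persists because $V_{t+1}\ge V_t$ everywhere. If the value increases, then by (6) the new strategy satisfies

$$V_{t+1}(s)\le Q_t(s,\pi)\le\mathcal T_\pi V_t(s)\le\mathcal T_\pi V_{t+1}(s).$$

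For (10), let $e=\max_{s\notin E}(V(s)-V^{\pi,\dagger}(s))_+$. Every $z$ satisfies $P_z(V-V^{\pi,\dagger})\le e+\eta H$. Since $V^{\pi,\dagger}=\mathcal T_\pi V^{\pi,\dagger}$, we obtain $e\le\gamma(e+\eta H)$. Hence $e\le\eta H^2$. ∎

### B.3 Analysis of the Error in the Next Epoch

The following lemma is a one-step form of the total variance argument of Azar et al. (2013).

**Lemma 5.** Let $\beta>0$, $X(z)=\sigma_z^2(v^*)+2H$ and $U=v^*+\beta\big((v^*)^2-4H^2\big)$. Then

$$v^*-4\beta H^2\le U\le v^*,\qquad U\le\operatorname{val}\big(r+\gamma(PU-\beta X)\big).$$

*Proof.* The first claim follows from $0\le v^*\le H$.

Fix $s$ and an action of player 2. Let $\mathbb E$ denote the average over an action of player 1 drawn from a strategy that is greedy for $Q^*$. Put $\mu=\mathbb EP_zv^*\in[0,H]$. Then $0\le v^*(s)\le\mathbb E[r(z)+\gamma P_zv^*]\le1+\gamma\mu$. Squaring and using Jensen's inequality,

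$$v^*(s)^2\le2H+\gamma\mu^2\le2H+\gamma\,\mathbb E\big[P_z(v^*)^2-\sigma_z^2(v^*)\big].$$

Therefore

$$\mathbb E[r(z)+\gamma P_zU]-U(s)\ge\beta\big(\gamma\,\mathbb E\sigma_z^2(v^*)-2H+4H\big)\ge\gamma\beta\,\mathbb EX(z).$$

This holds for every action of player 2, which proves the second claim. ∎

**Lemma 6.** If $V_0\ge v^*-u$ outside $E$ at the start of an epoch, then $V_T\ge v^*-u/2$ outside $E$.

*Proof.* In every epoch $u\ge\epsilon_0$. By (10), $|V_0-v^*|\le u$ outside $E$. Hence $P_z(V_0-v^*)^2\le u^2+\eta H^2\le u^2+H/2$ for all $z$, and

$$\sigma_z^2(V_0)+3H\le2\sigma_z^2(v^*)+2u^2+4H=2X(z)+2u^2.$$

Take $\beta=u/(16H^2)$ in Lemma 5. We have

$$\alpha\le\frac{u}{128H^{3/2}},\qquad\alpha\le\frac1{128H},\qquad\eta H\le\frac u{32H},\qquad X\ge2H.$$

So (6) gives, at all pairs of states outside $E$,

$$2b+\eta H\le2\alpha\sqrt{2X}+2\sqrt2\,\alpha u+\frac{u}{16H}\le\Big(\frac1{64}+\frac1{64}+\frac1{32}\Big)\frac{uX}{H^2}=\beta X.\tag{11}$$

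We show by induction that $V_t\ge U-\gamma^tu$ outside $E$. This holds for $t=0$ because $U\le v^*$. If it holds for $t$, then $PV_t\ge PU-\gamma^tu-\eta H$ at every pair. By (6) and (11), at pairs of states outside $E$,

$$Q_t\ge r+\gamma(PV_t-2b)\ge r+\gamma(PU-\beta X)-\gamma^{t+1}u.$$

Lemma 5 now gives $\operatorname{val}Q_t\ge U-\gamma^{t+1}u$ outside $E$. There we also have $H\ge U$ and

$$V_t+\tau\ge U-\gamma^tu+(1-\gamma)u\ge U-\gamma^{t+1}u.$$

All three terms in the minimum defining $V_{t+1}$ obey the required bound, so the induction is complete.

Finally, $\gamma^T\le e^{-2}<1/4$ and $U\ge v^*-u/4$. ∎

### B.4 Analysis of the Repair Step

**Lemma 7.** The strategy returned by Algorithm 2 satisfies $V^{\pi,\dagger}\ge v^*-\epsilon$ at every state.

*Proof.* Initially $V=0\ge v^*-H$. By Lemma 6 and (10), at the end of Step 2,

$$|V-v^*|\le\epsilon_0\qquad\text{outside }E.\tag{12}$$

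Hence $\|PV-Pv^*\|_\infty\le\epsilon_0+\eta H\le2\epsilon_0$. With property 3 of Lemma 3, this gives $\|\tilde Q-Q^*\|_\infty\le3\epsilon_0$.

For $s\notin E$, the strategy before the repair satisfies

$$\tilde Q(s,\pi)\ge\mathcal T_\pi V(s)-\epsilon_0\ge V(s)-\epsilon_0\ge v^*(s)-2\epsilon_0\ge\operatorname{val}\tilde Q(s)-5\epsilon_0.$$

So Step 4 changes nothing outside $E$, and (10) also holds for the repaired strategy, which we now call $\pi$. By (10) and (12), every $z$ satisfies

$$P_z(v^*-V^{\pi,\dagger})\le\epsilon_0+\eta H^2+\eta H\le2\epsilon_0.$$

After the repair, $\tilde Q(s,\pi)\ge\operatorname{val}\tilde Q(s)-5\epsilon_0$ at every state. Therefore, for every $s$,

$$V^{\pi,\dagger}(s)\ge Q^*(s,\pi)-2\epsilon_0\ge\tilde Q(s,\pi)-5\epsilon_0\ge\operatorname{val}\tilde Q(s)-10\epsilon_0\ge v^*(s)-13\epsilon_0.\qquad∎$$

### B.5 Proof of Theorem 1

The flipped game has the same features and transitions, and its value is $H-v^*$. In it, $\pi_2$ guarantees $H-V^{\dagger,\pi_2}$. Applying Lemmas 3 and 7 to both runs shows that the output is $\epsilon$-optimal with probability at least $1-\delta$. In a 2-TBSG all greedy choices are deterministic.

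Each run uses at most

$$(I+1)Jn_0+IJ(2n_1+Tn_2+n_3)+2Kn_4=\tilde O\Big(\frac{K\Lambda H^2}{\epsilon}+KDH^2+\frac{KDH^3}{\epsilon^2}+\frac{K\Lambda^2H^2}{\epsilon^2}\Big)\tag{13}$$

samples. Since $\epsilon\le\sqrt H$, we have $H^2\le H^3/\epsilon^2$ and

$$\frac{\Lambda H^2}{\epsilon}\le\frac{\Lambda H^{5/2}}{\epsilon^2}\le\frac{H^3+\Lambda^2H^2}{2\epsilon^2}.$$

As $D\ge1$ and $\Lambda^2\le2D_0$, the theorem follows. ∎

## Appendix C. Proof of Theorem 2

We use two families of MDPs, one for each term. Their parameters are as follows.

| | $M$ | $p$ | $\Delta$ |
|---|---|---|---|
| Family I | $D$ | $1/(2H)$ | $256\epsilon/H^2$ |
| Family II | $D_0$ | $1/4$ | $64\epsilon/H$ |

In both families $p\le1/4$ and $\Delta\le p/2$.

### C.1 The Common Construction

Set

$$m=\min\Big\{\lfloor M\rfloor,\Big\lfloor\frac{K-3}2\Big\rfloor\Big\},\qquad R=\Big\lfloor\frac{K-2}{2m+1}\Big\rfloor,\qquad d=mR.$$

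Since $1\le M\le K$ and $K\ge5$, we have $m\ge M/6$, $R\ge1$ and $d\ge(K-2)/6\ge K/10$. Split $[d]$ into $R$ groups of size $m$. The unknown parameter is $\theta\in\{\pm1\}^d$, and $\theta_g$ denotes its restriction to group $g$.

There are two absorbing states: $o$, with reward $0$, and $\bar o$, with reward $1$. Each group $g$ has a target state $x_g$, specified below. The $K$ feature coordinates carry the following distributions $\psi$.

- For $k$ in group $g$ and $a\in\{\pm1\}$, coordinate $(k,a)$ moves to $o$ with probability $p-a\theta_k\Delta$, and otherwise to $x_g$.
- For each group $g$, coordinate $g$ moves to $o$ or $x_g$ with probability $1/2$ each.
- Two coordinates are the point masses at $o$ and $\bar o$. Their unit vectors $e_o$ and $e_{\bar o}$ are the features of the absorbing states.
- Any remaining coordinates are point masses at $o$.

For each coordinate, add a new state with one action and reward $0$. These pairs form $\mathcal K$. With $\rho=2/(L+1)$, the pair for coordinate $(k,a)$ has feature $\rho e_{k,a}+(1-\rho)e_g$. The pair for any other coordinate has the corresponding unit vector. Each row of $\Phi_{\mathcal K}^{-1}$ then has $\ell_1$ norm $1$ or $(2-\rho)/\rho=L$.

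For each group $g$ and each $a\in\{\pm1\}^m$, indexed by that group, there is also an *averaging pair* with feature $\frac1m\sum_{k\in g}e_{k,a_k}$. It moves to $o$ with probability $p-\Delta\langle a,\theta_g\rangle/m$, and otherwise to $x_g$.

All features here and below are probability vectors that do not depend on $\theta$. So the feature conditions of Theorem 2 hold.

### C.2 Recovering the Parameter from a Strategy

We show that an $\epsilon$-optimal strategy determines an estimate $\hat\theta$ that is wrong in at most $d/8$ coordinates.

**Family I.** The states $x_g$ are new and distinct. The actions at $x_g$ are the $2^m\le A$ averaging pairs of group $g$, each with reward $1$. A state $s_0$ has one action, reward $0$ and feature $\frac1R\sum_ge_g$.

Let $\bar a\in[-1,1]^d$ collect the mean actions of a stationary strategy at the states $x_g$. Put $\hat\theta_k=\operatorname{sign}\bar a_k$, breaking ties arbitrarily. The value at $x_g$ is

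$$\frac1{1/H+\gamma q_g},\qquad\text{where}\quad q_g=p-\frac{\Delta\langle\bar a_g,\theta_g\rangle}m.$$

The optimum is attained at $q_g=p-\Delta$, and all these denominators are at most $2/H$. Each wrong sign in group $g$ contributes at least $\Delta/m$ to $q_g-(p-\Delta)$. It therefore costs at least $\Delta H^2/(8m)$ in value at $x_g$.

From $s_0$, each $x_g$ is reached with probability $1/(2R)$. So if $w$ signs are wrong in total, the loss at $s_0$ is at least

$$\frac{\gamma}{2R}\cdot\frac{w\Delta H^2}{8m}\ge\frac{8\epsilon w}{d}.$$

Thus $\epsilon$-optimality at $s_0$ alone forces $w\le d/8$.

**Family II.** Take $x_g=\bar o$ for all $g$. For each $(g,a)$, add a state with reward $0$ and two actions. The first is the averaging pair for $(g,a)$. The second has feature $(p-\frac78\Delta)e_o+(1-p+\frac78\Delta)e_{\bar o}$.

If $a=\theta_g$, the first action is better by $\gamma H\Delta/8\ge4\epsilon$. If $a$ differs from $\theta_g$ in at least $m/8$ places, it is worse by at least $4\epsilon$. In either case an $\epsilon$-optimal strategy plays the better action with probability at least $3/4$.

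Let $\hat\theta_g$ be any $a$ for which the first action has probability above $1/2$, or an arbitrary vector if there is none. For an $\epsilon$-optimal strategy such an $a$ exists, and it has fewer than $m/8$ wrong signs.

### C.3 The Information in One Sample

Let $\theta^k$ be $\theta$ with its $k$-th sign reversed. We claim that every pair $z$ satisfies

$$\sum_{k=1}^d\mathrm{KL}\big(P_z^\theta\,\|\,P_z^{\theta^k}\big)\le\chi:=\frac{32\Delta^2}{mp}.\tag{14}$$

Only the averaging pairs and the representative pairs for coordinates $(k,a)$ depend on $\theta$. Each has two outcomes and moves to $o$ with probability at most $1/2$. For $q'\le1/2$ we use the bound $\mathrm{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(q'))\le2(q-q')^2/q'$.

At an averaging pair, each of $m$ reversals changes the probability by $2\Delta/m$, and $q'\ge p/2$. The sum in (14) is at most $16\Delta^2/(mp)$.

At a representative pair, one reversal changes the probability by $2\rho\Delta$, and $q'\ge(\rho p+1-\rho)/2$. Since $(1-\rho)/\rho^2=(L^2-1)/4$, the sum is at most

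$$\frac{16\rho^2\Delta^2}{\rho p+1-\rho}\le\frac{16\Delta^2}{p+(L^2-1)/4}.$$

In Family I the last denominator is at least $\frac p2\big(1+(L^2-1)H\big)\ge pm/2$. In Family II it equals $pL^2\ge pm$. This proves (14).

### C.4 Proof of Theorem 2

We use Assouad's argument. Let $\mathbb P_\theta$ be the law of the algorithm's transcript, including its output. The chain rule and (14) give $\sum_k\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta^k})\le N\chi$, also for adaptive queries.

Draw $\theta$ uniformly. By the two-point testing bound, followed by Pinsker's and Jensen's inequalities, the expected fraction of wrong signs is at least

$$\frac12\Big(1-\frac1d\sum_k\mathbb E_\theta\,\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^k})\Big)\ge\frac12\Big(1-\sqrt{\frac{N\chi}{2d}}\Big).$$

By Section C.2, this fraction is at most $1/8+1/10<1/4$. Hence

$$N>\frac d{2\chi}=\frac{dmp}{64\Delta^2}\ge\frac{KMp}{3840\,\Delta^2}.$$

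This is $\Omega(KDH^3/\epsilon^2)$ in Family I and $\Omega(KD_0H^2/\epsilon^2)$ in Family II. The larger bound is at least half their sum. ∎

## Appendix D. Proof of Theorem 3

Make two changes. At the start of every call to Algorithm 1, append uncovered pairs of $s_0$ until $s_0$ is covered. In Algorithm 2, return $\pi$ after Step 2.

Each new addition still doubles the determinant, so Lemma 1 is unchanged. In the proof of Lemma 3, include the fixed state $s_0$ in the collection used to establish regularity. That collection still has at most $4KJn_0$ states. Properties 1 and 2 therefore hold as before, and so do Lemmas 4–6 and (12).

Every design now covers $s_0$. By (8), $\Pr(s_0\in E)\le I(T+3)\delta_0\le\delta/4$. When $s_0\notin E$, inequalities (10) and (12) give

$$V^{\pi,\dagger}(s_0)\ge v^*(s_0)-\epsilon_0-\eta H^2\ge v^*(s_0)-\epsilon.$$

Each run thus fails with probability at most $\delta/2$. Applying this to the game and to its flipped version proves the guarantee. The sample count is (13) without its last term. ∎
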